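# Multivariate Bayesian Last Layer under Arbitrary Heteroscedastic Noise: Oracle Inequalities for Evidence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian Last Layer and Gaussian process regression when the evidence is maximized over one free noise variance per observation. We prove that with three or more outputs, this unregularized procedure matches the regression that knows the noise levels, up to a constant factor in a truncated squared loss. Nothing is assumed about the features, the prior, the regression function or the noise levels, and no logarithmic factor is lost. The noise covariance may also change shape with the input, provided its condition number stays bounded. We extend the guarantee to learned features and give a weaker one for every fixed point of a modified EM algorithm.

**Keywords:** Bayesian Last Layer, Multivariate regression, Heteroscedasticity, Marginal likelihood, Oracle inequality, EM algorithm.

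## 1 Introduction

We consider $N$ observations with $p$-dimensional outputs,
$$y_i=f(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,V_i)\ \text{ independent},\tag{1}$$
where both $f$ and the covariances $V_i$ are unknown. The Bayesian Last Layer (BLL) of Wang et al. [2024] models $f(x)$ as $A\phi(x)$, with $d$ features $\phi(x)$ and a Gaussian prior on $A$. It models the noise covariance as $\sigma^2(x)V$. The network $\sigma$ is trained by maximizing the evidence, or marginal likelihood [MacKay, 1992].

The aim of this construction is to separate the noise from the uncertainty about $f$, and there is reason to doubt that it can. A large network $\sigma$ takes arbitrary values at distinct training inputs, so it has one parameter per observation. The likelihood is then unbounded, and any error in the mean can be explained as noise. We ask whether the evidence alone resolves this ambiguity. We show that it does when three or more outputs share the noise scale.

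### 1.1 Backgrounds and Related Works

**Evidence and neural networks.** Several results on evidence training describe failures. Wang et al. [2024] prove that optimizing the prior mean and covariance together removes all epistemic uncertainty. Ober et al. [2021] and Zhu et al. [2025] describe overfitting and rank collapse of learned kernels. Wong-Toi et al. [2024] study the collapse of flexible noise networks trained by likelihood. Franssen and Szabó [2022] prove rates and coverage for a BLL, assuming homoscedastic noise, a split sample and nearly orthogonal features.

**Estimated weights.** Weighted least squares with an estimated variance function is asymptotically efficient in fixed dimension [Carroll, 1982; Robinson, 1987]. Baby et al. [2023] give finite-sample bounds for a parametric variance function. Ament et al. [2024] maximize the evidence of a scalar Gaussian process over individual variances, but allow only a sparse subset of them to move.

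**One variance per observation.** This setting goes back to Neyman and Scott [1948], and the closest results concern a constant mean. With one output, unknown variances cost a polynomial factor [Chierichetti et al., 2014; Liang and Yuan, 2020]. Chierichetti et al. attain the known-variance rate, with the best sample removed, for $p\gtrsim\ln N$ outputs. Compton and Valiant [2024] attain it up to logarithms for $p=2$. Diakonikolas et al. [2025] treat high dimension, and Han et al. [2026] analyze an empirical Bayes estimator. For regression with one output, the algorithm of Compton and Schramm [2026] needs about $d^{3/4}N^{1/4}$ accurate samples. To our knowledge, no comparable guarantee was available for arbitrary designs or kernels, or for the evidence maximizer itself.

### 1.2 Contributions

Our main result, in Section 2, is an oracle inequality for every near-maximizer of the evidence over all $N$ variances. The bound involves the effective dimension of the regression with known noise. It has no further dependence on $N$, on the conditioning of the features or on the range of the noise levels. It implies Bayes optimality up to a constant for every design, and a risk bound at new inputs for every input distribution. It also covers matrix-valued heteroscedasticity of bounded condition number, which partly addresses a limitation raised by Wang et al. [2024].

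The evidence is not concave. In Section 3 we change one coefficient in the EM update of Wang et al. and bound the error of all its approximate fixed points, together with the number of iterations needed to reach one. The bound is quadratic in $d$ in the worst case. Section 4 allows the features and the prior to be learned together with the noise.

All proofs are in the Appendix.

## 2 Bayesian Last Layer with an Unrestricted Noise Model

### 2.1 Bayesian Regression

Write $f_i=f(x_i)$ and $\phi_i=\phi(x_i)$. The inputs are deterministic until Corollary 2. The working model has the matrix-Normal prior $A\sim\mathcal N(M,V,K)$, with $V,K\succ0$, and noise covariances $D_iV$, where $D=\operatorname{diag}(D_i)\succ0$. For outputs and coefficient matrices we use the norms
$$\|y\|^2=\tfrac1p\,y^\top V^{-1}y,\qquad \|A\|_K^2=\tfrac1p\operatorname{tr}(V^{-1}AK^{-1}A^\top).$$
The symbol $|\cdot|$ denotes the determinant of a matrix or the size of a set.

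*Table 1: Symbols.*

| Symbol | Definition | Meaning |
|---|---|---|
| $S_D$ | $K^{-1}+\sum_i\phi_i\phi_i^\top/D_i$ | posterior precision |
| $\hat A$ | $(MK^{-1}+\sum_i y_i\phi_i^\top/D_i)S_D^{-1}$ | posterior mean |
| $\hat f_i,\ v_i$ | $\hat A\phi_i,\ \ \phi_i^\top S_D^{-1}\phi_i$ | prediction, epistemic variance |
| $\sigma_i^2$ | $\operatorname{tr}(V^{-1}V_i)/p$ | true noise level |
| $S_*$ | $K^{-1}+\sum_i\phi_i\phi_i^\top/\sigma_i^2$ | precision with known noise |
| $\kappa$ | $\sum_i\phi_i^\top S_*^{-1}\phi_i/\sigma_i^2$ | effective dimension, at most $d$ |
| $\gamma$ | $\ln\det(KS_*)$ | information gain, at least $\kappa$ |

Up to an additive constant, the log-evidence equals $-\frac p2\mathcal L(D)$, where
$$\mathcal L(D)=\sum_i\ln D_i+\ln|KS_D|+\min_A\Big\{\|A-M\|_K^2+\sum_i\frac{\|y_i-A\phi_i\|^2}{D_i}\Big\}.\tag{2}$$
The minimum is attained at $\hat A$. The width $d$ may exceed $N$, so Gaussian process regression with any kernel is included by factorizing its kernel matrix.

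**Assumption.** Throughout, $p\ge3$, and each $V^{-1/2}V_iV^{-1/2}$ is positive definite with condition number at most $\chi^2$. The letters $c,C$ denote positive constants that depend only on $\chi$.

In the model of Wang et al., $\chi=1$ and the constants are universal.

### 2.2 Parameter Estimation by Evidence Maximization

We measure how well the prior can represent $f$ by
$$b=\min_A\Big\{\|A-M\|_K^2+\sum_i\ln\Big(1+\frac{\|A\phi_i-f_i\|^2}{\sigma_i^2}\Big)\Big\}.$$
With known noise levels, the usual bias–variance bound on $\mathbb E\sum_i\|\hat f_i-f_i\|^2/\sigma_i^2$ is $\kappa+b'$. Here $b'\ge b$ is defined in the same way as $b$, with $x$ in place of $\ln(1+x)$.

**Theorem 1 (Oracle inequality).** *Let $u\ge1$ and $t=\kappa+b+u/p$. With probability at least $1-6e^{-u}$, the evidence is bounded over all diagonal $D\succ0$, and every $D$ whose log-evidence is within $u$ of the supremum satisfies the following.*

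1. *(Regression function.)*
$$\|\hat A-M\|_K^2+\sum_i\min\Big(1,\frac{\|\hat f_i-f_i\|^2}{\sigma_i^2}\Big)\le Ct.$$
2. *(Aleatoric uncertainty.)*
$$\sum_i\min\Big(1,\ln^2\frac{D_i}{\|\xi_i\|^2}\Big)\le Ct.$$
3. *(Epistemic uncertainty.)*
$$\sum_i\frac{v_i}{D_i}\le Ct,\qquad \sum_i\min\Big(1,\frac{\|\hat f_i-f_i\|^2}{D_i}\Big)\le Ct.$$

By item 1, once at most $Ct$ observations are set aside, the weighted squared error on the others is at most $Ct$. Some truncation is unavoidable: given two measurements of one vector, one nearly exact and one noisy, no method can tell which is which.

With one output, the lower bounds quoted in Section 1.1 exclude such a guarantee for any estimator. Our proof uses $\mathbb E\|\xi_i\|^{-2}<\infty$, which fails for $p=2$, and we make no claim in that case.

**Idea of the proof.** For most observations, minimizing (2) over $D_i$ leaves the logarithm of the squared residual. Its expectation is smallest at the truth. We control its fluctuations for arbitrary features by a PAC-Bayesian argument, whose reference measure is built from a random subsample of the design. The remaining observations have a tiny or a huge residual. On them the determinant in (2) offsets the singularity of the likelihood, and a covering argument makes this quantitative.

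**Corollary 1 (Bayes optimality up to a constant).** *Let $V_i=\sigma_i^2V$ and $f=A\phi$, with $A$ drawn from the prior. Let $D$ be a measurable choice with log-evidence within 1 of the supremum. Then*
$$\mathbb E\sum_i\min\big(1,\|\hat f_i-f_i\|^2/\sigma_i^2\big)\le C(\kappa+1/p).$$
*For any estimator, even one that knows every $\sigma_i$, the left side is at least $\kappa/2$.*

**Corollary 2 (New inputs).** *Let $x,x_1,\dots,x_N$ be i.i.d. from any distribution, and let $V_i=V(x_i)$ and $\sigma_i=\sigma(x_i)$. With $D$ chosen as in Corollary 1,*
$$\mathbb E\min\Big(1,\frac{\|\hat A\phi(x)-f(x)\|^2}{\sigma^2(x)}\Big)\le\frac{C\,(1+\mathbb E[\kappa+b])}{N}.$$
*If $f=A_0\phi$, the right side is at most $C(d+\|A_0-M\|_K^2)/N$.*

### 2.3 Quantification of Uncertainties

Item 2 of Theorem 1 identifies what an unrestricted noise network learns. At the training inputs it recovers the realized noise energy $\|\xi_i\|^2$. This quantity is unbiased for $\sigma_i^2$, with relative standard deviation $O(p^{-1/2})$.

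Item 3 compares the reported uncertainty with the actual error, both measured against the learned noise. Suppose that $b+u/p\le d$, and that the prior is broad enough for the observable quantity $\sum_iv_i/D_i$ to be at least $d/2$. Then
$$\sum_i\min\big(1,\|\hat f_i-f_i\|^2/D_i\big)\le C\sum_iv_i/D_i .$$
In this aggregate sense, the reported epistemic uncertainty understates the error by at most a constant factor.

## 3 Optimization with EM

For an unrestricted noise network, the M-step of Wang et al. [2024] reduces to $D_i\leftarrow\|y_i-\hat f_i\|^2+v_i$. We multiply the epistemic term by a factor $\Lambda\ge1$. This prevents a small group of observations from taking over the fit. The term plays a role similar to the smoothing parameter in reweighted least squares [Daubechies et al., 2010].

Let $\ell(w)=\ln w+1/w-1$, which is nonnegative.

> **Algorithm 1.** EM with an inflated epistemic term
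>
> Initialize $D_i=D_i^{(0)}:=\|y_i-M\phi_i\|^2+\Lambda\,\phi_i^\top K\phi_i$. Repeat:
>
> 1. (E-step) Compute $\hat f_i$ and $v_i$ from $D$.
> 2. (M-step) Set $D_i^+=\|y_i-\hat f_i\|^2+\Lambda v_i$.
> 3. If $\sum_i\ell(D_i/D_i^+)\le1$, return $D$. Otherwise set $D\leftarrow D^+$.

Write $a_i=\Lambda v_i/D_i^+\in[0,1]$ for the epistemic share of the $i$-th variance.

**Theorem 2 (All fixed points are accurate).** *Suppose $f=A_0\phi$. Let $u\ge1$ and $\Lambda\ge8\lceil50d+u/p\rceil$. With probability at least $1-5e^{-u}$, the following statements hold.*

1. *Every $D$ that meets the stopping rule satisfies, with $\Delta=\hat A-A_0$,*
$$\sum_i\min\Big(1,\frac{\|\hat f_i-f_i\|^2}{\sigma_i^2}\Big)+\frac1p\operatorname{tr}(V^{-1}\Delta S_D\Delta^\top)\le C\Big(d+\frac up+\|A_0-M\|_K^2+\sum_ia_i^2\Big).$$
*Moreover, $\sum_ia_i^2\le7\Lambda d$.*
2. *Algorithm 1 stops after at most $\sum_i\ln(D_i^{(0)}/\|\xi_i\|^2)+C(d+u/p)$ iterations.*

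**Remark.** The sum $\sum_ia_i^2$ is observable. When it is $O(d)$, the run certifies the parametric rate of Theorem 1.

The trace term is not truncated, and it gives a coverage statement. Under the inflated posterior $\mathcal N(\hat A,V,\Lambda S_D^{-1})$ used by the algorithm, the same quadratic form of $A-\hat A$ has mean $\Lambda d$. So if $\|A_0-M\|_K^2\le\Lambda d$, a constant enlargement of its credible ellipsoid contains $A_0$ with probability at least $1-5e^{-u}$.

## 4 Extension to Learned Features

Now let $\theta=(\phi,M,K)$ range over a finite set $\Theta$ that is fixed in advance, with $V$ unchanged. Write $\kappa_\theta,\gamma_\theta,b_\theta$ for the corresponding quantities.

**Theorem 3 (Oracle inequality: features learned).** *Let $u\ge1$. With probability at least $1-6e^{-u}$, every pair $(\hat\theta,D)$ whose log-evidence is within $u$ of the joint supremum satisfies items 1–3 of Theorem 1 with*
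$$t=\min_{\theta\in\Theta}(\gamma_\theta+b_\theta)+\kappa_{\hat\theta}+\frac{u+\ln|\Theta|}{p}.$$

For a last layer of width $d$ we have $\kappa_{\hat\theta}\le d$ and $\gamma_\theta\le d\ln\big(1+\sum_i\phi_i^\top K\phi_i/\sigma_i^2\big)$. If the feature network and the prior are stored in $n$ bits, then $\ln|\Theta|\le n$. Their cost is therefore shared among the $p$ outputs, while the size of the noise network does not enter.

The theorem is compatible with the collapse of $K$ found by Wang et al. That collapse removes the reported epistemic variance, and the mean can remain accurate.

## 5 Discussion and Conclusion

With three or more outputs, the evidence recovers the benefit of inverse-variance weighting without any model of how the noise level varies. The guarantee holds for every design, including the badly conditioned features that networks produce. Several limitations remain.

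- The constants are large, and we have not tracked their dependence on $\chi$.
- Theorem 1 concerns global near-maximizers. We do not know a polynomial-time method that attains its bound for every design, and Theorem 2 can lose a factor $d$.
- For the exact evidence, our uncertainty statements are aggregated over the training inputs. An individual $v_i$ can be too small, and predicting $\sigma$ at a new input requires further assumptions.
- Theorem 3 requires a finite feature class. With real-valued weights and no noise floor, the evidence can be unbounded.

## References

- S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, E. Bakshy (2024). Robust Gaussian processes via relevance pursuit. arXiv:2410.24222.
- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- J.-Y. Audibert, O. Catoni (2011). Robust linear least squares regression. *Ann. Statist.* 39.
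- D. Baby, A. Das, D. Nagaraj, P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.
- R. J. Carroll (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10.
- F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi (2014). Learning entangled single-sample Gaussians. *SODA*.
- S. Compton, T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- S. Compton, G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*. arXiv:2312.02417.
- I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk (2010). Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63.
- M. Dereziński, M. W. Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
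- I. Diakonikolas, D. M. Kane, S. Liu, T. Pittas (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.
- S. Franssen, B. Szabó (2022). Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. arXiv:2204.12735.
- Y. Han, A. Shetty, J. Shkrob (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
- Y. Liang, H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. arXiv:2007.05557.
- D. J. C. MacKay (1992). Bayesian interpolation. *Neural Computation* 4.
- J. Neyman, E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- S. W. Ober, C. E. Rasmussen, M. van der Wilk (2021). The promises and pitfalls of deep kernel learning. *UAI*.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
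- P. M. Robinson (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Wang, E. Kawasaki, G. Damblin, G. Daniel (2024). Multivariate Bayesian last layer for regression with uncertainty quantification and decomposition. arXiv:2405.01761.
- E. Wong-Toi, A. Boyd, V. Fortuin, S. Mandt (2024). Understanding pathologies of deep heteroskedastic regression. *UAI*.
- Y. Zhu, H. S. Yuchi, Y. Xie (2025). Scalable deep basis kernel Gaussian processes. arXiv:2505.18526.

## Appendix A. Some Probabilistic Tools

Replace $y_i$ by $(pV)^{-1/2}(y_i-M\phi_i)$, and transform $f_i$ in the same way. Replace $\phi_i$ by $K^{1/2}\phi_i$ and $A$ by $(pV)^{-1/2}(A-M)K^{-1/2}$. Then $M=0$, $K=I$, and all norms are Euclidean or Frobenius norms. We write
$$s=u/p,\qquad \omega(\delta)=\min(1,\|\delta\|^2),\qquad g(\delta,\varepsilon)=\frac{\langle\delta-\varepsilon,\delta\rangle}{\|\delta-\varepsilon\|^2},$$
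with $g(\varepsilon,\varepsilon)=0$.

### A.1 Decomposition of the noise

**Lemma 1.** *Let $R=120\chi^3$ and $c_0=1/(40R^2)$. On an enlarged probability space, $\xi_i=\tau_i\varepsilon_i$, where all the $\tau_i>0$ and $\varepsilon_i$ are independent. Each $\varepsilon=\varepsilon_i$ is symmetric and has the following properties.*

*(a) $1\le\|\varepsilon\|\le R$.*

*(b) Its density is at most $e^{Cp}$ times that of $\mathcal N(0,I/p)$, and $\mathbb P(\|\varepsilon-\delta\|\le r)\le r^3$ for all $\delta$ and $r$.*

*(c) $\mathbb Ee^{\lambda(h(\varepsilon)-\mathbb Eh(\varepsilon))}\le e^{C\lambda^2l^2/p}$ for every $l$-Lipschitz $h:\mathbb R^p\to\mathbb R$ and every real $\lambda$.*

*(d) $\mathbb Eg(\delta,\varepsilon)\ge c_0\omega(\delta)$ and $\mathbb E\ln\big(\|\varepsilon-\delta\|^2/\|\varepsilon\|^2\big)\ge c_0\omega(\delta)$ for all $\delta$.*

*Proof.* The superlevel sets of the density of $\xi_i$ are dilates of an ellipsoid $\mathcal B$ whose semi-axes lie in $[1,\chi]$. So $\xi_i$ is a mixture of uniform laws on dilates of $\mathcal B$. Let $k=R/\chi$. Up to its center, each dilate is a disjoint union of dilates of the shell $k\mathcal B\setminus\mathcal B$. Hence $\xi_i=\tau_i\varepsilon$ with $\varepsilon$ uniform on this shell, which gives (a).

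The volume of the shell is at least that of the unit ball, which is at least $(2/\sqrt p)^p$. This gives (b).

The uniform law on the unit ball satisfies (c) [Vershynin, 2018, Section 5.2]. Conditioning on an event of probability at least $1/2$, recentering, and applying a linear map of norm at most $R$ change only the constant.

For (d), let $U$ be uniform on $\mathcal B/\chi$, so that $\|U\|\le1$. Put $G(\delta)=\mathbb Eg(\delta,U)$ and $w_x(\delta)=\mathbb Ee^{-x\|\delta-U\|^2}$. Then
$$G(\delta)=\int_0^\infty-\frac{\langle\delta,\nabla w_x(\delta)\rangle}{2x}\,dx=\int_0^\infty w_x(\delta)\,\langle\delta-m_x(\delta),\delta\rangle\,dx,$$
where $m_x(\delta)$ is the mean of $U$ under the weight $e^{-x\|\delta-U\|^2}$.

A convolution of log-concave functions is log-concave [Prékopa, 1973], and $w_x$ is even. So the integrand is nonnegative. Also $m_x(0)=0$, and the Jacobian of $m_x$ is $2x$ times a covariance matrix of norm at most 1. By Jensen's inequality, $w_x(\delta)\ge e^{-x(1+\|\delta\|^2)}$. Keeping only $x\le1/4$ gives
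$$G(\delta)\ge\tfrac12\int_0^{1/4}\|\delta\|^2e^{-x(1+\|\delta\|^2)}dx\ge\omega(\delta)/20 .$$

For an upper bound, note that $\mathbb P(\|\delta-U\|\le r)\le(\chi r)^3$ because $p\ge3$. Hence $\mathbb E\|\delta-U\|^{-2}\le3\chi^2$. By symmetry and the identity $\big\|x/\|x\|^2-y/\|y\|^2\big\|=\|x-y\|/(\|x\|\|y\|)$,
$$G(\delta)=\mathbb E\Big\langle\frac{\delta-U}{\|\delta-U\|^2}+\frac U{\|U\|^2},\delta\Big\rangle\le\mathbb E\frac{\|\delta\|^2}{\|\delta-U\|\|U\|}\le3\chi^2\|\delta\|^2 .$$
Also $G(\delta)\le1+\mathbb E\|\delta-U\|^{-1}\le3\chi^2$. Thus $G\le3\chi^2\omega$.

The variable $\varepsilon/R$ has the law of $U$ conditioned to lie outside $\mathcal B/(k\chi)$. Since $g$ is invariant under a common scaling of its arguments,
$$(1-k^{-p})\,\mathbb Eg(\delta,\varepsilon/R)=G(\delta)-k^{-p}G(k\delta)\ge\big(\tfrac1{20}-3\chi^2k^{2-p}\big)\omega(\delta)\ge\omega(\delta)/40 .$$
Replacing $\delta$ by $\delta/R$ proves the first inequality in (d). The second follows from $\ln(\|\varepsilon-\delta\|^2/\|\varepsilon\|^2)=2\int_0^1g(x\delta,\varepsilon)\,dx/x$. ∎

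### A.2 Uniform bounds for an arbitrary design

In this subsection $z_i\in\mathbb R^d$ and $f_i\in\mathbb R^p$ are arbitrary and deterministic. Define
$$\delta_i(A)=Az_i-f_i,\qquad H(A)=\sum_i\omega(\delta_i(A)),\qquad T(A)=\|A\|^2+H(A).$$
For a set $B$ of indices let $P_B=I+\sum_{i\notin B}z_iz_i^\top$, and let $\kappa_z=\operatorname{tr}(I-P_\emptyset^{-1})$. Then
$$\sum_{i\notin B}z_i^\top P_B^{-1}z_i=\operatorname{tr}(I-P_B^{-1})\le\kappa_z.\tag{3}$$

We use Gaussian smoothing and the variational inequality $\mathbb E_Qh\le\mathrm{KL}(Q\Vert\Pi)+\ln\mathbb E_\Pi e^h$, as in Audibert and Catoni [2011]. The difficulty is that $T(A)$ does not control the largest $\delta_i$, whose positions depend on $A$. A sparse random subsample avoids all of them with sufficient probability.

**Lemma 2 (Reference measure).** *For each $\alpha\in(0,1/2]$ there is a probability measure $\Pi$ on $\mathbb R^{p\times d}$ with the following property. Given $A$, $\varrho\ge1$ and $0<\beta\le1/\alpha$, let $B=\{i:\|\delta_i(A)\|>\varrho\}$. Let $Q$ be the law of $A'=A+\sqrt{\beta/p}\,\Xi P_B^{-1/2}$, where $\Xi$ is a standard Gaussian matrix. Then*
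$$\mathrm{KL}(Q\Vert\Pi)\le2p\alpha\varrho^2T(A)+\frac p2\Big(\kappa_z\ln\frac1\alpha+d\ln\frac1{\alpha\beta}\Big).$$
*Moreover, $\mathbb E_QH(A')\le H(A)+\beta\kappa_z$ and $\mathbb E_Q\|\delta_i(A')\|^{-1}\le\|\delta_i(A)\|^{-1}$.*

*Proof.* Let $J$ contain each index independently with probability $\alpha$. Let $\Pi$ have density proportional to
$$A'\mapsto\mathbb E_J\,\Big(\frac{p\alpha}{2\pi}\Big)^{pd/2}|P_{J^c}|^{p/2}\exp\Big(-\frac{p\alpha}2\Big[\|A'\|^2+\sum_{i\in J}\|\delta_i(A')\|^2\Big]\Big).$$
This function integrates to at most 1, so it is a lower bound for the density.

Restrict the expectation to the event $J\cap B=\emptyset$, which has probability at least $e^{-2\alpha|B|}$. A determinant is affine in each rank-one summand, a fact used similarly by Dereziński and Mahoney [2019]. With $\Sigma=P_B-I$, Jensen's inequality gives
$$\mathbb E\big[|P_{J^c}|^{p/2}\,\big|\,J\cap B=\emptyset\big]\ge|I+\alpha\Sigma|^{p/2}\ge\big(\alpha^{\kappa_z}|P_B|\big)^{p/2}.$$
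The last step holds because the derivative of $\ln|I+x\Sigma|$ in $\ln x$ is at most $\kappa_z$ for $x\le1$. The density of $\Pi$ is therefore at least
$$e^{-2\alpha|B|}\Big(\frac{p\alpha}{2\pi}\Big)^{pd/2}\big(\alpha^{\kappa_z}|P_B|\big)^{p/2}\exp\Big(-\frac{p\alpha}2\Big[\|A'\|^2+\sum_{i\notin B}\|\delta_i(A')\|^2\Big]\Big).$$

Under $Q$, the square bracket has mean at most $\varrho^2T(A)+\beta d$. The log-density of $Q$ has mean $\frac{pd}2\ln\frac p{2\pi e\beta}+\frac p2\ln|P_B|$. Subtracting, and using $|B|\le T(A)$ and $\alpha\beta\le1$, gives the bound on the divergence.

Each $\delta_i(A')-\delta_i(A)$ is a centered isotropic Gaussian with mean squared norm $\beta z_i^\top P_B^{-1}z_i$. The bound on $H$ follows from (3), since $\omega(\delta_i(A))=1$ on $B$. The last claim holds because $1/\|x\|$ is superharmonic for $p\ge3$. ∎

**Lemma 3 (Uniform deviation).** *Let $L\ge1$ and $0<\eta\le1$. Let $\psi_i:\mathbb R^p\to\mathbb R$ be random $C^2$ functions with $|\psi_i|\le L$ and $\|\nabla^2\psi_i\|_{\rm op}\le L$, each constant on $\{\|\delta\|\ge L\}$. Suppose that for all fixed $\delta_1,\dots,\delta_N$ and all $\lambda>0$,*
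$$\mathbb E\exp\Big(\lambda\sum_i\psi_i(\delta_i)\Big)\le\exp\Big(\frac{L\lambda^2}p\sum_i\omega(\delta_i)\Big).$$
*Then with probability at least $1-e^{-ps}$, simultaneously for all $A$,*
$$\sum_i\psi_i(\delta_i(A))\le\eta T(A)+C_{L,\eta}(\kappa_z+s).$$

*Proof.* Take $a=\eta/(3L)$, $\varrho=6L^2/\eta$, $\alpha=a\eta/(6\varrho^2)$ and $\beta=1/\alpha$. By Markov's inequality with $\lambda=ap$, with the stated probability,
$$\mathbb E_\Pi\exp\Big(ap\sum_i\psi_i(\delta_i(A'))-La^2pH(A')\Big)\le e^{ps}.$$
On this event, the variational inequality and Lemma 2 give, for every $A$,
$$\mathbb E_Q\sum_i\psi_i(\delta_i(A'))\le\tfrac23\eta T(A)+C_{L,\eta}(\kappa_z+s).$$

It remains to remove the smoothing. By Taylor's formula and (3), the indices outside $B$ contribute an error of at most $L\beta\kappa_z/2$. For $i\in B$, the error is at most $2L\,Q(\|\delta_i(A')\|<L)\le2L^2/\varrho=\eta/3$. Finally, $|B|\le T(A)$. ∎

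**Lemma 4 (Coding a set of observations).** *For each $\alpha\in(0,1/2]$ there is a probability measure $\nu_\alpha$ on sets of indices such that, for all $A$, all $E\subseteq\{i:\|\delta_i(A)\|\ge1/2\}$ and all $0<\beta\le1/\alpha$,*
$$\ln\frac1{\nu_\alpha(E)}\le3p\alpha T(A)+|E|\ln\frac9\alpha+2\kappa_z+\frac p2\Big(\kappa_z\ln\frac1\alpha+d\ln\frac1{\alpha\beta}\Big).$$

*Proof.* Draw $A'$ from $\Pi$, then include each $i$ independently with probability $\alpha\omega(\delta_i(A'))$. Take $Q$ from Lemma 2 with $\varrho=1$. The variational inequality gives
$$\ln\frac1{\nu_\alpha(E)}\le\mathrm{KL}(Q\Vert\Pi)+2\alpha\,\mathbb E_QH(A')+\sum_{i\in E}\mathbb E_Q\ln\frac1{\alpha\omega(\delta_i(A'))}.$$
We have $1/\omega(\delta)\le(1+1/\|\delta\|)^2$. By Lemma 2 and Jensen's inequality, each term of the last sum is at most $\ln(9/\alpha)$. Lemma 2 also bounds the other two terms. ∎

### A.3 The evidence of a small set of observations

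For an integer vector $k\ge0$, write $\|k\|_1=\sum_ik_i$.

**Lemma 5 (Rounding upward).** *Let $\Omega\succ0$ be $n\times n$. There are diagonal matrices $D^k\succeq0$, indexed by integer vectors $k\ge0$, with $\ln|\Omega+D^k|=\ln|\Omega|+\|k\|_1$. Every diagonal $D\succeq0$ satisfies $D\preceq D^k$ for some $k$ with*
$$\|k\|_1\le\ln|\Omega+D|-\ln|\Omega|+n.$$

*Proof.* Let $D_{<i}$ denote $D$ with its entries from the $i$-th on set to zero. Define the entries of $D^k$ in order by
$$1+D^k_i\,[(\Omega+D^k_{<i})^{-1}]_{ii}=e^{k_i}.$$
Given $D$, choose each $k_i$ in turn as the least nonnegative integer with $D_i^k\ge D_i$. Since $D^k_{<i}\succeq D_{<i}$, we have $k_i\le1+\ln\big(1+D_i[(\Omega+D_{<i})^{-1}]_{ii}\big)$. Both claims follow by telescoping the determinants. ∎

**Lemma 6.** *Let $\varepsilon=[\varepsilon_1\cdots\varepsilon_n]$ be as in Lemma 1. Let $\Gamma\succeq0$, $\mu\in\mathbb R^{p\times n}$ and $\lambda\ge1$ be deterministic. For diagonal $D\succ0$, let $F(D)=\ln|D+\Gamma|$, let $D\vee I$ be the entrywise maximum, and put*
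$$a_+=F(D\vee I)-F(I),\qquad a_-=F(D\vee I)-F(D),$$
$$m=|\{i:D_i<1\}|,\qquad q(D)=\operatorname{tr}\big[(\varepsilon-\mu)(D+\Gamma)^{-1}(\varepsilon-\mu)^\top\big].$$
*Then, with $C$ independent of $\lambda$,*
$$\mathbb E\sup_D\exp\Big(\frac p4\Big[a_--\frac{a_+}2-\frac{2q(D)}\lambda-2m\ln\lambda\Big]\Big)\le e^{Cpn}.$$

*Proof.* We first replace $D$ by a member $D'$ of a deterministic countable family, in three steps.

*Step 1.* Apply Lemma 5 to $I+\Gamma$ and $(D\vee I)-I$. This gives $\bar D=I+D^k\succeq D\vee I$ with $\|k\|_1\le a_++n$ and $F(\bar D)\le F(D\vee I)+n$.

*Step 2.* Expand $|D+\Gamma|=\sum_J|\Gamma_J|\prod_{i\notin J}D_i$ over principal minors. Let $J$ index the largest term, which is at least $e^{F(D)-n}$. For $i\in J$ put $\tilde D_i=0$ and $k_i'=0$. For $i\notin J$ put
$$k_i'=\lfloor\ln(\bar D_i/D_i)\rfloor,\qquad \tilde D_i=\bar D_ie^{-k_i'}\in[D_i,eD_i].$$
Then $F(\tilde D)\ge F(D)-n$. Since $|\Gamma_J|\prod_{i\notin J}\bar D_i\le e^{F(\bar D)}$, we also have
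$$\|k'\|_1\le F(\bar D)-F(D)+n\le a_-+2n.$$

*Step 3.* Let $D_J$ be $D$ with its entries outside $J$ set to zero. Then $\tilde D+D_J\preceq eD$, so $F(\tilde D+D_J)\le F(D)+n$. Apply Lemma 5 to $\tilde D+\Gamma\succ0$ and $D_J$. This gives an index $k''$ and a matrix $D'=\tilde D+D^{k''}$ with
$$D'\succeq D,\qquad F(D')\le F(D)+2n,\qquad\|k''\|_1\le3n.$$

Let $P$ be the coordinate projector onto $\{i:D_i<1\}$. The index $(P,J,k,k',k'')$ determines $D'$. Give it the weight $\exp(-\|k+k'+k''\|_1/4)$. These weights sum to at most $e^{Cn}$. For each index produced by the construction, define
$$Y=\exp\Big(-\frac{p\,q(D')}{2\lambda}\Big)\Big(\frac{|D'+\Gamma+P/\lambda|}{|D'+\Gamma|}\Big)^{p/2}.$$

Condition on the columns of $\varepsilon$ not selected by $P$. If the selected columns were $\mathcal N(0,I/p)$, the Gaussian integral would give $\mathbb EY\le1$. By Lemma 1(b), it follows that $\mathbb EY\le e^{Cpn}$. The weighted sum of all the $Y$ therefore has mean at most $e^{Cpn}$.

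For the index attached to $D$ we have $q(D')\le q(D)$. The determinant $|D'+\Gamma+xP|$ is a polynomial in $x$ of degree at most $m$ with nonnegative coefficients, and $D'+P\succeq D\vee I$. Hence $|D'+\Gamma+P/\lambda|\ge\lambda^{-m}e^{F(D\vee I)}$, and
$$\ln Y\ge\tfrac p2\big[a_--q(D)/\lambda-m\ln\lambda-2n\big].$$
The logarithm of its weight is at least $-(a_++a_-+6n)/4\ge-\frac p8a_+-\frac p4a_--2n$. Adding these two bounds shows that the supremum in the lemma is at most $e^{2pn}$ times the weighted sum. ∎

## Appendix B. Proofs and Technical Details

Condition on the scales $\tau_i$ of Lemma 1. Divide $y_i$ and $f_i$ by $\tau_i$, divide $D_i$ by $\tau_i^2$, and put $z_i=\phi_i/\tau_i$. This leaves $\hat A$ and $S_D$ unchanged and subtracts $\sum_i\ln\tau_i^2$ from $\mathcal L$. We call the result the *standardized model* and use the notation of Section A.2 for it.

In this model the squared residuals are $\rho_i=\|\varepsilon_i-\delta_i\|^2$. With $Z=[z_1\cdots z_N]$, we have $\mathcal L(D)=\min_A\mathcal L(D,A)$, where
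$$\mathcal L(D,A)=\mathcal F(D)+\|A\|^2+\sum_i\rho_i/D_i,\qquad\mathcal F(D)=\ln|D+Z^\top Z|.$$
Put $\gamma_z=\mathcal F(I)\ge0$ and
$$\mathcal L_0=\gamma_z+\sum_i\big(1+\ln\|\varepsilon_i\|^2\big),\qquad W(D)=\sum_i\min\Big(1,\ln^2\frac{D_i}{\|\varepsilon_i\|^2}\Big).$$

### B.1 Growth of the evidential loss

**Proposition 1.** *In the standardized model, with probability at least $1-2e^{-ps}$, simultaneously for all $D$ and $A$,*
$$\mathcal L(D,A)\ge\mathcal L_0+c\,[T(A)+W(D)]-C(\kappa_z+s).$$

*Proof.* Let $L\ge100R^2$ be a large constant, chosen below. Given $A$, write $T=T(A)$ and define the exceptional set
$$E=\{i:\rho_i\notin[1/L,L]\}.$$
On $E$ we have $\|\delta_i\|\ge1/2$. Off $E$ we have $\|\delta_i\|^2\le4L\,\omega(\delta_i)$. Let $D^E$ agree with $D$ on $E$ and equal 1 elsewhere.

*Step 1: regular observations.* The determinant $|D+Z^\top Z|$ is a polynomial in the $D_i$ with nonnegative coefficients. So $\mathcal F$ is convex in the variables $\ln D_i$, with partial derivatives $1-z_i^\top S_D^{-1}z_i/D_i$. Therefore
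$$\mathcal F(D)\ge\mathcal F(D^E)+\sum_{i\notin E}(1-h_i)\ln D_i,\qquad h_i=z_i^\top S_{D^E}^{-1}z_i<1.$$
Since $S_{D^E}\succeq P_E$, (3) gives $\sum_{i\notin E}h_i\le\kappa_z$. With $w_i=(1-h_i)D_i/\rho_i$, we have the identity
$$(1-h_i)\ln D_i+\rho_i/D_i=(1-h_i)\big[1+\ln\rho_i-\ln(1-h_i)+\ell(w_i)\big].$$
Writing $\mathcal S=\sum_{i\notin E}(1-h_i)\ell(w_i)$, we obtain
$$\mathcal F(D)-\mathcal F(D^E)+\sum_{i\notin E}\Big(\frac{\rho_i}{D_i}-1\Big)\ge\sum_{i\notin E}\ln\rho_i+\mathcal S-(1+\ln L)\kappa_z.\tag{4}$$

*Step 2: exceptional observations.* For a fixed set $E$, let $A_E$ minimize $\|A\|^2+\sum_{i\notin E}\|\delta_i(A)\|^2$. Apply Lemma 6 to the observations in $E$, with
$$\Gamma=Z_E^\top P_E^{-1}Z_E,\qquad\mu_i=\delta_i(A_E),\qquad\lambda=L^2,$$
where $Z_E$ consists of the columns of $Z$ indexed by $E$. By a Schur complement, $\mathcal F(D^E)-\mathcal F(I)=a_+-a_-$. The ridge regression identity, evaluated at $\Delta=A-A_E$, gives
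$$q=\min_\Delta\Big\{\sum_{i\in E}\frac{\|\varepsilon_i-\mu_i-\Delta z_i\|^2}{D_i}+\operatorname{tr}\Delta P_E\Delta^\top\Big\}\le\sum_{i\in E}\frac{\rho_i}{D_i}+4LT.$$

Take a union bound over $E$ with the weights $\nu_\alpha(E)$ of Lemma 4, for $\alpha=c_0/96$ and $\beta=1/\alpha$. With probability at least $1-e^{-ps}$, for all $A$ and $D$,
$$a_-\le\frac{a_+}2+\frac{2q}{L^2}+4m\ln L+\frac{c_0}8T+C_1(|E|+\kappa_z+s).$$
The constant $C_1$ does not depend on $L$. Let $\check D_i$ be $D_i$ clipped to $[1,L]$. Monotonicity of $\mathcal F$ and its convexity at $I$ give $a_+\ge\sum_{i\in E}\ln\check D_i-\kappa_z\ln L$. Combining these bounds,
$$\mathcal F(D^E)-\mathcal F(I)+\sum_{i\in E}\Big(\frac{\rho_i}{D_i}-1\Big)\ge\sum_{i\in E}e_i-\Big(\frac{c_0}8+\frac8L\Big)T-(C_1+\ln L)(\kappa_z+s),\tag{5}$$
where
$$e_i=\tfrac12\ln\check D_i+\frac{\rho_i}{2D_i}-4\ln L\cdot\mathbf 1\{D_i<1\}-C_1-1.$$

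For large $L$, we always have $e_i\ge-5\ln L$. If $\rho_i>L$, then $e_i\ge\frac12\ln L-C_1-1\ge\ln(32R^2)$. This is checked separately in the cases $D_i<1$, $1\le D_i\le L$ and $D_i>L$.

*Step 3: a bounded surrogate.* Choose a smooth nondecreasing function $\Psi$ such that:

- $\Psi=-5\ln L$ on $[0,1/L]$;
- $\Psi(\rho)\le\ln\rho$ for $\rho\ge1/L$, with equality on $[2/L,16R^2]$;
- $\Psi$ is constant on $[32R^2,\infty)$.

Then $e_i\ge\Psi(\rho_i)$ on $E$, and $\ln\rho_i\ge\Psi(\rho_i)$ off $E$. Put $\Psi_i(\delta)=\Psi(\|\varepsilon_i-\delta\|^2)-\Psi(\|\varepsilon_i\|^2)$. Adding (4) and (5) gives
$$\mathcal L(D,A)-\mathcal L_0\ge\|A\|^2+\sum_i\Psi_i(\delta_i)+\mathcal S-\Big(\frac{c_0}8+\frac8L\Big)T-C_L(\kappa_z+s).\tag{6}$$

We claim that $\mathbb E\Psi_i(\delta)\ge c_0\omega(\delta)/2$ when $L$ is large. If $\|\delta\|>3R$, then $\Psi_i(\delta)\ge\ln4$. Otherwise $\Psi$ differs from the logarithm only when $\|\varepsilon_i-\delta\|^2<2/L$, and this requires $\|\delta\|\ge1/2$. By Lemma 1(b), the mean is then lowered by at most $5(2/L)^{3/2}\ln L$. The claim follows from Lemma 1(d).

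Fix $L$, depending only on $\chi$, that meets these requirements and satisfies $8/L\le c_0/8$. The function $x\mapsto\Psi(\|x\|^2)$ has bounded first and second derivatives. So $\Psi_i(\delta)$ is $C\sqrt{\omega(\delta)}$-Lipschitz in $\varepsilon_i$. It is also constant in $\delta$ for $\|\delta\|\ge7R$.

By Lemma 1(c), Lemma 3 applies to $\psi_i=\mathbb E\Psi_i-\Psi_i$ with $\eta=c_0/8$. Outside a further event of probability $e^{-ps}$, (6) becomes
$$\mathcal L(D,A)-\mathcal L_0\ge\frac{c_0}8T+\mathcal S-C(\kappa_z+s).$$

*Step 4: the variances.* It remains to show that $W(D)\le C(T+\mathcal S+\kappa_z)$. At most $4T+2\kappa_z$ indices have $\|\delta_i\|\ge1/2$ or $h_i>1/2$. For the others,
$$\ln\frac{D_i}{\|\varepsilon_i\|^2}=\ln w_i-\ln(1-h_i)+\ln\frac{\rho_i}{\|\varepsilon_i\|^2}.$$
The last two terms are at most $2h_i$ and $4\|\delta_i\|$ in absolute value. Since $\min(1,\ln^2w)\le C\ell(w)$, the bound follows. ∎

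### B.2 Theorems 1 and 3

*A competitor.* Let $A_0$ attain the minimum that defines $b$. It is deterministic. Write $\delta_i^0=\delta_i(A_0)$ in the standardized model. Take $D_i=\|\varepsilon_i\|^2$ if $\|\delta_i^0\|\le1$, and $D_i=(R+\|\delta_i^0\|)^2$ otherwise. All $D_i\ge1$, so $\mathcal F(D)\le\gamma_z+\sum_i\ln D_i$. Hence
$$\mathcal L(D,A_0)-\mathcal L_0\le\|A_0\|^2+C\sum_i\ln(1+\|\delta_i^0\|^2)-2\sum_{\|\delta_i^0\|\le1}\frac{\langle\varepsilon_i,\delta_i^0\rangle}{\|\varepsilon_i\|^2}.$$
The terms of the last sum are centered, and $x\mapsto x/\max(1,\|x\|^2)$ is 1-Lipschitz. By Lemma 1(c) and Markov's inequality, with probability at least $1-e^{-ps}$,
$$\inf_D\mathcal L(D)\le\mathcal L_0+\|A_0\|^2+C\sum_i\ln(1+\|\delta_i^0\|^2)+Cs.\tag{7}$$

*From the scales $\tau_i$ to the levels $\sigma_i$.* We now return to the unstandardized variables. We have $\sigma_i^2/\tau_i^2\le R^2\chi^2p/X$, where $X$ is chi-square with $p$ degrees of freedom. By Stirling's formula,
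$$\mathbb E(p/X)^{p/3}=(p/2)^{p/3}\,\Gamma(p/6)/\Gamma(p/2)\le C^p.$$
Since $p/3\ge1$, Minkowski's inequality gives $\mathbb E(1+r\sigma_i^2/\tau_i^2)^{p/3}\le(1+Cr)^{p/3}$ for $r\ge0$. So for deterministic $r_i\ge0$, with probability at least $1-e^{-ps}$,
$$\sum_i\ln(1+r_i\sigma_i^2/\tau_i^2)\le C\sum_i\ln(1+r_i)+3s.\tag{8}$$

Taking $r_i=\|A_0\phi_i-f_i\|^2/\sigma_i^2$ turns (7) into
$$\inf_D\mathcal L(D)\le\mathcal L_0+C(b+s).\tag{9}$$

Next take $r_i=\phi_i^\top S_*^{-1}\phi_i/\sigma_i^2$. By Hadamard's inequality, $\mathcal J:=\ln|S_*+ZZ^\top|-\ln|S_*|$ is at most the left side of (8). Clearly $\gamma_z\le\gamma+\mathcal J$. Using $x/(1+x)\le\ln(1+x)$,
$$\kappa_z\le\operatorname{tr}\big[I-(S_*+ZZ^\top)^{-1}\big]\le\kappa+\operatorname{tr}\big[ZZ^\top(S_*+ZZ^\top)^{-1}\big]\le\kappa+\mathcal J.$$
Therefore
$$\kappa_z\le C(\kappa+s),\qquad\gamma_z\le C(\gamma+s).\tag{10}$$

Finally, define $H_\sigma$ and $T_\sigma$ like $H$ and $T$, but with the $i$-th observation divided by $\sigma_i$ instead of $\tau_i$. Fix a smooth $\tilde\omega$ that is constant outside the unit ball and satisfies $\omega/2\le\tilde\omega\le\omega$. Let $\zeta_i=\min\big(1,(3-\|\xi_i\|/\sigma_i)_+\big)$. Markov's inequality gives $\mathbb E\zeta_i\ge3/4$.

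By Gaussian concentration, Lemma 3 applies to $\psi_i=(\mathbb E\zeta_i-\zeta_i)\tilde\omega$ with $\eta=1/4$. When $\zeta_i>0$ we have $\tau_i\le3\sigma_i$. So $\frac38H_\sigma\le9H+\frac14T_\sigma+C(\kappa+s)$. Thus, with probability at least $1-e^{-ps}$, for all $A$,
$$T_\sigma(A)\le C\,(T(A)+\kappa+s).\tag{11}$$

*Proof of Theorem 1.* Proposition 1 and (9)–(11) hold together with probability at least $1-6e^{-u}$. Proposition 1 shows that the evidence is bounded. If $\mathcal L(D)\le\inf\mathcal L+2s$, then Proposition 1, (9) and (10) give
$$T(\hat A)+W(D)\le Ct.$$
This contains item 2, and with (11) it gives item 1.

For item 3, at most $W(D)$ indices have $D_i<\tau_i^2/e$ in the unstandardized model. Each contributes at most 1 to either sum. The remaining indices contribute at most $eT(\hat A)$ to the second sum. Removing the other observations can only increase their $v_i$. Their contribution to the first sum is therefore at most $\operatorname{tr}[I-(I+eZZ^\top)^{-1}]\le e\kappa_z$. ∎

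*Proof of Theorem 3.* The decomposition $\xi_i=\tau_i\varepsilon_i$ does not depend on $\theta$. Apply Proposition 1 and (9)–(11) to every $\theta$, with $s=(u+\ln|\Theta|)/p$. The quantity $\mathcal L_0$ depends on $\theta$ only through $\gamma_z(\theta)\ge0$. Comparing the lower bound at $\hat\theta$ with (9) at any $\theta$ gives
$$c\,[T(\hat A)+W(D)]\le\gamma_z(\theta)+C\big(b_\theta+\kappa_z(\hat\theta)+s\big).$$
Use (10) and conclude as above. ∎

### B.3 Corollaries 1 and 2

*Proof of Corollary 1.* Let $G$ be the Gram matrix of the vectors $\phi_i/\sigma_i$, and let $F$ have columns $f_i/\sigma_i$. Then $b\le\operatorname{tr}F(I+G)^{-1}F^\top$ and $\mathbb EF^\top F=G$, so $\mathbb Eb\le\kappa$. Integrating Theorem 1 over $u$ gives the upper bound.

With known noise, the posterior of $f_i/\sigma_i$ is Gaussian with covariance $r_iI/p$, where $r_i\le1$ and $\sum_ir_i=\kappa$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass [Anderson, 1955]. So any estimator has expected loss at least $r_i\,\mathbb E\min(1,X/p)$ at $i$, where $X$ is chi-square with $p$ degrees of freedom. Finally,
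$$\mathbb E\min(1,X/p)\ge1-\tfrac12\sqrt{2/p}\ge\tfrac12.\qquad∎$$

*Proof of Corollary 2.* Let $x_1',\dots,x_N'$ be an independent copy of the inputs. Let $G$ be an independent $3\times p$ matrix with i.i.d. $\mathcal N(0,1/3)$ entries. Condition on $G$ and on the unordered pairs $\{x_i,x_i'\}$.

Apply Lemma 3 with three outputs to these $2N$ points, with features $\phi/\sigma$ and targets $Gf/\sigma$. Take $\psi=\tilde\omega$ at the copies and $\psi=-\tilde\omega$ at the training points. The hypothesis holds because the roles within each pair are assigned by independent fair coins. The effective dimension is at most $\kappa+\kappa'$, where $\kappa'$ is that of the copy.

Let $H_G$ and $H_G'$ be the sums of $\omega\big(G(\hat A\phi-f)/\sigma\big)$ over the training points and the copies. Taking $\eta=1/4$ and integrating over $s$ gives
$$\mathbb EH_G'\le5\,\mathbb EH_G+\mathbb E\|G\hat A\|^2+C(\mathbb E\kappa+1).$$
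Averaging over $G$, we have $\omega(\delta)/2\le\mathbb E_G\,\omega(G\delta)\le\omega(\delta)$ and $\mathbb E_G\|G\hat A\|^2=\|\hat A\|^2$. Item 1 of Theorem 1, integrated over $u$, finishes the proof. ∎

### B.4 Theorem 2

The EM update and the stopping rule commute with standardization. We work in the standardized model and apply Section A.2 to the variable $\Delta=A-A_0$, with zero targets. Thus $\delta_i=\Delta z_i$ and $T=\|\Delta\|^2+\sum_i\omega(\delta_i)$. Let $n_0=\lceil50d+s\rceil$.

*Step 1: few residuals can be small.* We claim that with probability at least $1-e^{-ps}$, for all $\Delta$ and all $n_0\le n\le N$, the $n$-th smallest squared residual satisfies
$$\rho_{(n)}\ge c\,(1+T/n)^{-4/5}.\tag{12}$$

Fix $n\ge n_0$ and $x\in\{2,4,8,\dots\}$, and let $r=c'x^{-2/5}$ with $c'\le1/2$. Call a set $E$ of size $n$ *bad* if some $\Delta$ makes $\rho_i\le r^2$ for all $i\in E$. In that case the projection of the rows of $\varepsilon_E$ onto a fixed subspace of dimension $n-d$ has squared norm at most $nr^2$. By Lemma 1(b) and the Chernoff bound for a chi-square variable,
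$$\mathbb P(E\text{ is bad})\le e^{Cpn}r^{p(n-d)}.$$

If $E$ is made bad by some $\Delta$ with $T\le nx$, then $\|\delta_i\|\ge1/2$ on $E$. Lemma 4 with $\alpha=1/x$ and $\beta=1$ gives $\nu_\alpha(E)\ge e^{-Cpn}x^{-(n+pd)}$. At most $e^{Cpn}x^{n+pd}$ sets have such a weight. So one of them is bad with probability at most
$$e^{Cpn}x^{n+pd}r^{p(n-d)}\le e^{-2pn}x^{-pn/30}$$
when $c'$ is small. Here we used $n\ge50d$, $p\ge3$ and $\frac13+\frac1{50}-\frac25\cdot\frac{49}{50}<-\frac1{30}$. Sum over $n$ and $x$, and for each $\Delta$ take the least admissible $x\ge T/n$. This proves (12).

*Step 2: the error in the posterior metric.* Let $D$ meet the stopping rule, and let $\Delta=\hat A-A_0$. Then $1/4\le D_i/D_i^+\le7$ and $\sum_i(1-D_i^+/D_i)^2\le C$. In particular,
$$\sum_ia_i^2\le\sum_ia_i\le7\Lambda\sum_iv_i/D_i\le7\Lambda d.$$

Put $X_i=\|\delta_i\|^2/D_i^+$ and $X=\|\Delta\|^2+\sum_iX_i$, so that $\operatorname{tr}\Delta S_D\Delta^\top\le4X$. By Cauchy–Schwarz,
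$$X_i\le4Xv_i/D_i^+\le4X/\Lambda.$$
The $n_0$ observations with the smallest residuals therefore contribute at most $X/2$ to $X$.

For the others we use $X_i\le\|\delta_i\|^2/\rho_i$. If $\rho_i\ge1/4$, this is at most $C\omega(\delta_i)$. If $\rho_i<1/4$, then $1/2\le\|\delta_i\|\le R+1$. There are at most $4T$ such observations, and by (12) they contribute at most $C\sum_{n\le4T}(1+T/n)^{4/5}\le CT$. Hence
$$\operatorname{tr}\Delta S_D\Delta^\top\le4X\le CT.\tag{13}$$

*Step 3: the normal equations.* Put $g_i=g(\delta_i,\varepsilon_i)$. Then $(1-a_i)g_i=\langle\delta_i-\varepsilon_i,\delta_i\rangle/D_i^+$, and its absolute value is at most $\sqrt{X_i}$. The normal equations for $\hat A$, paired with $\Delta$, read
$$\sum_i(1-a_i)g_i\frac{D_i^+}{D_i}+\langle A_0+\Delta,\Delta\rangle=0.$$
By Cauchy–Schwarz and (13),
$$\sum_i(1-a_i)g_i+\tfrac12\|\Delta\|^2\le\tfrac12\|A_0\|^2+C\sqrt T.$$

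Let $\vartheta$ be a smooth cutoff that rises from 0 on $[0,1/L]$ to 1 on $[2/L,\infty)$. For large $L$, (12) shows that at most $n_0+CL^{-5/4}T$ observations have $\vartheta(\rho_i)\ne1$. Also $|\vartheta(\rho_i)g_i|\le C_L\sqrt{\omega(\delta_i)}$. Using $\vartheta g=(1-a)g+\vartheta ag-(1-\vartheta)(1-a)g$, we get
$$\sum_i\vartheta(\rho_i)g_i+\tfrac12\|\Delta\|^2\le\tfrac12\|A_0\|^2+C\sqrt{n_0T}+CL^{-5/8}T+C_L\Big(T\sum_ia_i^2\Big)^{1/2},\tag{14}$$
where only $C_L$ depends on $L$.

*Step 4: the drift.* Let $\zeta(\delta)\in[0,1]$ be smooth, equal to 1 for $\|\delta\|\le3R$ and to 0 for $\|\delta\|\ge4R$. Put
$$\tilde g_i(\delta)=\zeta(\delta)\,\vartheta(\|\varepsilon_i-\delta\|^2)\,g(\delta,\varepsilon_i)+\tfrac12(1-\zeta(\delta)).$$
Since $g\ge1/2$ when $\|\delta\|\ge3R$, we have $\tilde g_i(\delta_i)\le\vartheta(\rho_i)g_i$.

For $\|\delta\|\le3R$, the cutoff $\vartheta$ matters only if $\|\delta\|\ge1/2$. By Lemma 1(b), it then changes the mean by at most $C/L$. So Lemma 1(d) gives $\mathbb E\tilde g_i\ge c_0\omega/2$ for large $L$. Fix such an $L$ for which $CL^{-5/8}\le c_0/8$ in (14).

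The function $\tilde g_i(\delta)$ is $C\sqrt{\omega(\delta)}$-Lipschitz in $\varepsilon_i$. So Lemma 3 applies to $\mathbb E\tilde g_i-\tilde g_i$ with $\eta=c_0/8$. With probability at least $1-e^{-ps}$, the left side of (14) is at least $\frac38c_0T-C(d+s)$. Solving for $T$ gives
$$T\le C\Big(d+s+\|A_0\|^2+\sum_ia_i^2\Big).$$
Item 1 follows from (13) and from (11) applied to the variable $\Delta$.

*Step 5: the number of iterations.* Return to the unstandardized model and let $\mathcal L_\Lambda(D)=\mathcal L(D)+(\Lambda-1)\ln|S_D|$. The function $\ln|S_D|$ is concave in the variables $1/D_i$. Replacing it by its tangent at $D$ and holding $A=\hat A$ fixed gives
$$\mathcal L_\Lambda(D^+)\le\mathcal L_\Lambda(D)-\sum_i\ell(D_i/D_i^+).$$
So every iteration that does not stop lowers $\mathcal L_\Lambda$ by more than 1.

Taking $A=0$ and using $\ln|S_D|\le\sum_i\|\phi_i\|^2/D_i$ gives $\mathcal L_\Lambda(D^{(0)})\le N+\sum_i\ln D_i^{(0)}$. By Proposition 1,
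$$\mathcal L_\Lambda\ge\mathcal L\ge N+\sum_i\ln\|\xi_i\|^2-C(d+s).$$
This proves item 2. The events used are (11), (12), Step 4 and Proposition 1, and their failure probabilities sum to at most $5e^{-u}$. ∎
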